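# Policy Gradient at the Local Lemma Threshold: When Bootstrapping from Zero Succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

When a base model almost never writes a correct program, reinforcement learning must learn from programs that pass only some tests. Recent work shows that test-wise consensus rewards give a nonzero gradient in this regime. We determine when such training can *reach* a correct program, for policies that generate the components of a program independently.

Suppose that each test shares components with at most $D\ge3$ others and that the base policy fails each test with probability at most $p$. The probability of passing all tests may be exponentially small. If $p\le p_D=(D-1)^{D-1}/D^D$, we prove that a group policy gradient method reaches pass@1 close to one in polynomial time, with no ground-truth outputs. If $p>p_D$, every algorithm needs exponentially many executions in the worst case, even with ground truth.

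The positive result holds throughout Shearer's region of the Lovász Local Lemma. It rests on a choice of test weights that are martingales of the training dynamics, up to discretization error. The coupling between these weights matters. In the diffusion model of training, partial credit, truncated per-test log rewards and per-test consensus rewards can keep pass@1 exponentially small forever, however small $p$ is.

## 1 Introduction

**The Problem.** A binary reward is silent when every sampled program is wrong. Anonymous (2027) address this cold start with PC-GRPO, which scores a program by its agreement with its peers on each test. They prove that the advantages have nonzero variance under a count-separation condition. They also show that a consensus on one test appears at a group size inversely proportional to that test's pass rate.

These results show that a signal exists, but not where it leads. Their convergence bounds concern the coherence objective, and their improvement theorem assumes rounds in which valid programs already have the largest advantage. The motivating question remains open: can a policy that has never produced a correct program be trained to produce one?

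The obstacle is that tests share code. Repairing several tests can break another, and the policy can become deterministic before the damage is undone.

**The Idea of the Solution.** A policy that imitates its own samples collapses onto one program. We steer this collapse. Shearer's polynomial $Z$ is a lower bound on pass@1 that depends only on per-test failure rates and on which tests overlap. Its logarithmic gradient can therefore be estimated from failing programs. We add this gradient to self-imitation, at a strength equal to the variance of the imitation noise.

**Theoretical Justification.** At this strength, the generator of the dynamics is the Doob transform of pure self-imitation by $Z$. Every ratio $F/Z$, with $F$ affine in each component's distribution, then has zero drift. The test weights are such ratios. They therefore stay bounded with high probability, and bounded weights certify that the policy still contains a correct program.

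Our contributions are:

1. **Convergence from zero.** Policy gradient reaches a correct program throughout Shearer's region, at a cost independent of the initial pass@1, with bounded damage to hidden tests (Theorem 1). Variants use a moving consensus or an unknown overlap structure (Corollaries 2 and 3).
2. **The exact threshold.** At overlap degree $D$, label-free policy gradient succeeds up to the failure rate beyond which no algorithm can (Theorem 4).
3. **Failure of separable rewards.** A broad class of rewards that treat each test separately has no positive threshold (Theorem 5).

**Related Work.** *The Local Lemma* (Erdős & Lovász, 1975; Shearer, 1985; Scott & Sokal, 2005) gives the existence of a correct program under our hypothesis. Moser & Tardos (2010) and Kolipaka & Szegedy (2011) find one by resampling the variables of failed constraints. The threshold for *search* is thus classical. Our contribution is that on-policy learning from scalar rewards attains it.

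The closest technique is due to Harvey, Srivastava & Vondrák (2018). They use the multilinearity of $Z$ in a product distribution to round variables one at a time, in subexponential time, and we borrow that observation. Our hidden-test bound parallels the bound of Haeupler, Saha & Srinivasan (2011) for resampling.

The closest result on *dynamics* is by Livnat et al. (2014). They show that weak selection with sampling noise drives a product distribution to satisfying assignments. Their bound is polynomial in the inverse of the initial success probability, which is exponential here. Our update has the form of population-based incremental learning (Baluja, 1994). Caramanis et al. (2023) study policy gradient landscapes for exponential-family samplers, and Karalias et al. (2026) give convergence conditions for gradient-based SAT solvers.

In *reward design*, MaxRL (Tajwar et al., 2026) targets the log pass rate but gives no update without a successful rollout. Li et al. (2026) and Wang et al. (2026) study pass-rate and weighted test rewards. Analyses of *self-reward* describe sharpening toward responses that the base model already favors (Huang et al., 2025; He et al., 2026).

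## 2 Problem Formulation

**Modular programs.** A program $y=(y_1,\dots,y_n)$ has $n$ *slots*. Slot $i$ takes values in a finite set, such as the possible bodies of one function. A policy is a tuple $\theta=(\theta_i)$ of distributions, and $\pi_\theta=\bigotimes_i\theta_i$. The base policy is $\pi_0=\pi_{\theta^0}$.

There are $N$ tests. The output of test $j$ is an arbitrary function of the slots in its *scope* $S_j\subseteq[n]$. Let $\ell_j(y)\in\{0,1\}$ indicate a wrong output, and let $p_j(\theta)=\mathbb E_{\pi_\theta}\ell_j$. A program is *correct* if it passes all tests, and pass@1 is the probability of this event. A *rollout* samples one program and runs the tests.

The *overlap graph* $G$ is any graph on $[N]$ in which tests with intersecting scopes are adjacent. Write $\Gamma_j$ for $j$ together with its neighbors.

**Labels from consensus.** The base policy has *margin* $\gamma>0$ if, on every test, the probability of the correct output exceeds that of each other output by at least $\gamma$. We assume that the correct outputs are given or that such a margin holds.

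**Shearer's region.** For $U\subseteq[N]$, define
$$Z_U(p)=\sum_{I\subseteq U\text{ independent in }G}\ \prod_{j\in I}(-p_j),\qquad Z=Z_{[N]}.$$
Shearer's region is $\mathcal S=\{p\ge0: Z_U(p)>0\text{ for all }U\}$. On $\mathcal S$, pass@1 is at least $Z$ (Shearer, 1985). Set
$$\rho_X=\frac{Z_{[N]\setminus X}}{Z},\qquad w_j=\rho_{\Gamma_j}=-\frac{\partial\log Z}{\partial p_j},\qquad W=\sum_jw_j. \tag{1}$$
We call $w_j$ the *Shearer weight* of test $j$. The sum $W\ge N$ is our condition number. If $p+t\mathbf 1\in\mathcal S$ with $t>0$, then $0<Z(p+te_j)=Z(p)(1-tw_j)$, so $W\le N/t$. We regard all these quantities as functions of $\theta$ through $p(\theta)$.

**Illustrative example.** Disjoint tests have $w_j=1/(1-p_j)$, the weight of the per-test log reward. Two overlapping tests have $w_1=w_2=1/(1-p_1-p_2)$. At $p_1=p_2=0.49$, overlap raises the weight from about $2$ to $50$. The reason is that at $p_1=p_2=1/2$ the two tests could contradict each other.

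## 3 Algorithmic Framework

Given weights $\hat w_j$, the reward is $R(y)=-\sum_j\hat w_j\ell_j(y)$. For a group $y^1,\dots,y^K$, form the leave-one-out advantages $A_k=R(y^k)-\frac1{K-1}\sum_{l\ne k}R(y^l)$. Every slot is then updated by
$$\theta_i\leftarrow\theta_i+\alpha\sum_{k=1}^K(1+\alpha A_k)\,(e_{y_i^k}-\theta_i), \tag{2}$$
where $e_a$ is the point mass at $a$.

The vector $e_{y_i}-\theta_i$ is the natural gradient of $\log\pi_\theta(y)$ in $\theta_i$. So (2) is a natural policy gradient step whose advantages have a constant offset.

It is also a consensus step. Since $\sum_kA_k=0$, it moves $\theta_i$ a fraction $\eta=K\alpha$ of the way to the group's weighted vote on slot $i$. The voting weights $(1+\alpha A_k)/K$ are a linearized form of the soft plausibility weights of Anonymous (2027).

**Algorithm 1: Shearer-weighted coherence training.** The parameters $\alpha,\varepsilon,B,m,T$ are set in Appendix C.

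If outputs are not given, label each test by its plurality output among $O(\gamma^{-2}\log(N/\delta))$ base rollouts. Then repeat the following at most $T$ times, and return the current policy on stopping.

1. Stop if $V(\theta):=\sum_i(1-\|\theta_i\|_2^2)\le\varepsilon$.
2. Estimate the failure rates $\hat p$ from $m$ rollouts of $\pi_\theta$.
3. Compute nonnegative weights $\hat w\approx w(\hat p)$. Stop if the computation fails or $\sum_j\hat w_j>2B$.
4. Sample $K$ fresh programs from $\pi_\theta$ and apply (2).

## 4 Theoretical Analysis and Fundamental Limits

### 4.1 Bootstrapping from Zero

**Theorem 1 (Convergence to a Correct Program).** *Let $K\ge2$ and $\delta\in(0,1/2)$. Suppose that $p(\theta^0)\in\mathcal S$ and $W(\theta^0)\le\Lambda$. After labeling, Algorithm 1 uses $\mathrm{poly}(n,\Lambda,K,1/\delta)$ rollouts, and time polynomial in this number and the size of the policy table. Its output $\pi_{\rm out}$ has the following properties.*

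1. *(Correctness.) With probability at least $1-\delta$, its pass@1 is at least $1-\delta$.*
2. *(Hidden tests.) Let $E$ be any event determined by a set of slots, and let $X$ contain every test whose scope meets that set. Then*
$$\mathbb E\,\pi_{\rm out}(E)\le\rho_X(\theta^0)\,\bigl(\pi_0(E)+2\delta\bigr).$$

The number of rollouts does not depend on the initial pass@1, the sizes of the scopes, or the number of values per slot. Part (2) limits reward hacking, because it applies to failures that the reward never checks (proof in Appendix C).

With a factor of two to spare, the labels may follow the changing policy, as they do in PC-GRPO. The scopes also need not be known (proofs in Appendix D).

**Corollary 2 (Moving Consensus).** *Suppose that $2p(\theta^0)\in\mathcal S$ and $2W(2p(\theta^0))\le\Lambda$. List every test twice, and in each round relabel it by the majority output in Step 2. Then the cost bound and Part (1) of Theorem 1 hold with no initial labels.*

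**Corollary 3 (Unknown Scopes).** *Assume the hypotheses of Theorem 1. A learner that knows neither the scopes nor $G$, but may execute programs spliced from its samples, achieves expected pass@1 at least $1-\delta$ at polynomial cost.*

### 4.2 The Exact Threshold

**Theorem 4 (Sharp Threshold).** *Let $D\ge3$, $p<1$ and $p_D=(D-1)^{D-1}/D^D$. Consider instances with overlap degree at most $D$ and base failure rates at most $p$.*

1. *If $p\le p_D$, Theorem 1 applies without ground truth, with $\Lambda=16N$ and $\gamma=2/3$. Moreover, $\rho_X(\theta^0)\le16$ whenever $|X|\le D+1$.*
2. *If $p>p_D$, any algorithm that finds a correct program with probability at least $1/2$ needs $2^{n-O_{p,D}(1)}$ executions on some instance. This holds even if it knows the scopes and the correct outputs, may execute arbitrary programs, and is promised that $\pi_0$ supports a correct program.*

For example, $p_3=4/27$. Take $1000$ tests of degree three, each failing with probability $0.14$. At least $250$ of them have pairwise disjoint scopes, so pass@1 is below $10^{-16}$. Part (1) still applies (proof in Appendix E).

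### 4.3 Separable Rewards Have No Threshold

Suppose that outputs are binary. Let the reward be a sum over tests of one function of a rollout's verdict and the number of peers sharing it. Given $y$, its expected advantage is then $-\sum_j\varphi(p_j)\ell_j(y)$ plus a constant, for a polynomial $\varphi$. We have $\varphi(0)>0$ whenever a lone failing rollout scores below its peers.

For binary slots, write $\theta_i=\pi_\theta(y_i=1)$. We model small-step natural gradient training by
$$d\theta_i=\theta_i(1-\theta_i)\,g_i\,dt+\sqrt{s\,\theta_i(1-\theta_i)}\,d\omega_i,\qquad g_i=-\sum_j\varphi(p_j)\frac{\partial p_j}{\partial\theta_i}. \tag{3}$$
The $\omega_i$ are independent Brownian motions, and $s\ge0$ is the noise level. The case $s=0$ is exact natural gradient flow. Taking $s=1$ and replacing $\varphi(p_j)$ by $w_j$ gives the generator used to analyze Algorithm 1.

**Theorem 5 (Failure of Separable Rewards).** *For all $b\in(0,1]$ and $M\ge1$ there is a degree $D$ with the following property. For every $p>0$ there are $c>0$ and instances with arbitrarily large $N$, overlap degree at most $D$ and base failure rates at most $p$, on which*
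$$\mathbb E\Bigl[\sup_{t\ge0}\ \mathrm{pass@1}(\theta(t))\Bigr]\le e^{-cN}$$
*for every $s\ge0$ and every Lipschitz $\varphi:[0,1]\to\mathbb R$ with $1\le\varphi\le M$ on $[0,b]$.*

Both $s$ and $\varphi$ may depend on $N$. With $b=1/2$ and $M=2$, one family of instances defeats partial credit and every truncated log reward $\varphi(x)=1+x+\dots+x^K$.

After rescaling, the theorem covers any fixed polynomial with $\varphi(0)>0$. This includes the count-based reward of PC-GRPO, without seed filtering or standardization, whenever it penalizes a lone dissenter. For $p\le p_D$, Algorithm 1 solves the same instances (proof in Appendix F).

## 5 Conclusion

For modular policies, the worst-case feasibility of a cold start is decided by per-test failure rates and overlap, however small pass@1 may be. Consensus supplies the labels, and Shearer weights let policy gradient use them up to the optimal threshold. The main open problem is to obtain such guarantees for neural policies.

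## A Limitations

(i) The policy is a product of tables. We do not analyze shared neural parameters, clipping, or KL penalties.

(ii) Correctness refers to a fixed test suite. Behavior outside it is controlled only by Theorem 1(2).

(iii) The polynomial is large. Our proof gives $T=O(K^3n^6(n+\Lambda)^3\Lambda^9\delta^{-14})$. As a search procedure, Moser–Tardos resampling is much faster.

(iv) The threshold is sharp over all graphs of degree $D$, but not necessarily for each graph.

(v) Theorem 5 concerns the model (3). All the positive results concern the discrete algorithm with finite samples.

## B Properties of Shearer's Region

The facts below are standard or follow by standard arguments (Shearer, 1985; Scott & Sokal, 2005). They rest on the recurrence
$$Z_U=Z_{U-j}-p_jZ_{U\setminus\Gamma_j}\qquad(j\in U). \tag{4}$$
In particular, on $\mathcal S$ the value $Z_U$ does not increase as $U$ grows.

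**Lemma 6.** *In (a)–(c), let $p\in\mathcal S$.*

*(a) Let $0\le q\le p$, and let primes refer to a graph obtained by deleting edges of $G$. Then $q\in\mathcal S'$, and $1\le Z'_{U\setminus X}(q)/Z'_U(q)\le\rho_X(p)$ for all $U,X$.*

*(b) Every clique $C\ni j$ satisfies $1-\sum_{k\in C}p_k\ge1/w_j$. Also $0\le-\log Z\le W$.*

*(c) Let $q\ge0$ and $\|q-p\|_\infty\le t\le1/(2W(p))$. Then $q\in\mathcal S$, $W(q)\le2W(p)$, and $|\log Z_U(q)-\log Z_U(p)|\le2W(p)t$ for all $U$.*

*(d) If $G$ has degree at most $D$, where $D\ge3$, and all $p_j\le p_D$, then $p\in\mathcal S$ and $\rho_X\le\bigl(\frac{D-1}{D-2}\bigr)^{|X|}$.*

*Proof.* (a) We show by induction on $|U|$ that $Z'_U(q)>0$ and $Z'_{U\setminus X}(q)/Z'_U(q)\le Z_{U\setminus X}(p)/Z_U(p)$. For $j\in U$, the hypothesis for $U-j$ and the inclusion $\Gamma'_j\subseteq\Gamma_j$ give
$$\frac{Z'_U(q)}{Z'_{U-j}(q)}=1-q_j\frac{Z'_{U\setminus\Gamma'_j}(q)}{Z'_{U-j}(q)}\ge1-p_j\frac{Z_{U\setminus\Gamma_j}(p)}{Z_{U-j}(p)}=\frac{Z_U(p)}{Z_{U-j}(p)}>0.$$
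Telescoping handles general $X$. To compare with $\rho_X(p)$, set $q$ to zero outside $U$ and apply the claim to $[N]$. The lower bound follows from (4).

(b) Apply (a) with $U=C$ and $X=\Gamma_j$. Next, (4) and (a) give $Z_{U-j}/Z_U\le1+p_jw_j\le e^{w_j}$. Telescoping gives $1\le1/Z\le e^W$.

(c) On $\mathcal S$, (4) and (a) give $-w_k\le\partial_k\log Z_U\le0$. Follow the ray $p+u\mathbf 1$ while it stays in $\mathcal S$. Along it, $(\log w_j)'\le W$, so $W'\le W^2$. Hence $W\le2W(p)$ for $u\le1/(2W(p))$.

Every $\log Z_U$ is then bounded below, so the ray cannot leave $\mathcal S$ in this range. By (a), the whole box below its endpoint lies in $\mathcal S$ and has $W\le2W(p)$. Now integrate $\nabla\log Z_U$ from $p$ to $q$.

(d) We show by induction on $|U|$ that $Z_U/Z_{U-j}\ge1-1/D$ if $j$ has at most $D-1$ neighbors in $U$, and that $Z_U/Z_{U-j}\ge1-1/(D-1)$ always. Delete the $r$ neighbors of $j$ from $U-j$ one at a time. Each has at most $D-1$ neighbors left, so $Z_{U\setminus\Gamma_j}/Z_{U-j}\le(1-1/D)^{-r}$. Both claims follow from (4), since $p_D=\frac1D(1-1/D)^{D-1}$. Telescoping bounds $\rho_X$. ∎

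## C Proof of Theorem 1

### C.1 The Generator

Let $\partial_{i,a}$ and $\partial^2_{i,a}$ be the first and second derivatives at $u=0$ along the line $\theta_i+u(e_a-\theta_i)$, with the other slots fixed. Define
$$\langle\Phi,\Psi\rangle=\sum_i\mathbb E_{a\sim\theta_i}[\partial_{i,a}\Phi\,\partial_{i,a}\Psi],\qquad \mathcal L\Phi=\frac12\sum_i\mathbb E_{a\sim\theta_i}\partial^2_{i,a}\Phi+\langle\Phi,\log Z\rangle.$$

**Lemma 7 (Safety and Progress).** *Suppose that $p(\theta)\in\mathcal S$. Let $f=1$ with $X$ arbitrary, or let $f=\pi_\theta(E)$ with $E,X$ as in Theorem 1. Then*
$$\mathcal L(f\rho_X)=0,\qquad \mathcal L(V-4\log Z)\le-V/2.$$

*Proof.* Each term of $F=fZ_{[N]\setminus X}$ is, up to sign, a product of probabilities of events with disjoint scopes. So $F$ is affine in each $\theta_i$, and so is $Z$. Put $\Phi=F/Z$. Differentiating $Z\Phi=F$ twice gives
$$\tfrac12\partial_{i,a}^2\Phi+\partial_{i,a}\Phi\;\partial_{i,a}\log Z=0.$$
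This proves the first identity.

Let $g^2=\langle\log Z,\log Z\rangle$. Since $Z$ is affine in each slot, $\partial^2_{i,a}\log Z=-(\partial_{i,a}\log Z)^2$. Hence $\mathcal L\log Z=g^2/2$.

Next, $\partial^2_{i,a}V=-2\|e_a-\theta_i\|_2^2$ has mean $-2(1-\|\theta_i\|_2^2)$. The second-order part of $\mathcal LV$ is therefore $-V$.

Also $\partial_{i,a}V=-2(\theta_i(a)-\|\theta_i\|_2^2)$. For $a\sim\theta_i$, the variable $\theta_i(a)\in[0,1]$ has mean $\|\theta_i\|_2^2$, so its variance is at most $1-\|\theta_i\|_2^2$. Thus $\langle V,V\rangle\le4V$, and
$$\mathcal LV\le-V+2g\sqrt V\le-V/2+2g^2.$$
Subtract $4\mathcal L\log Z=2g^2$. ∎

### C.2 One Discrete Step

For a small absolute constant $c>0$, set
$$B=\frac{8\Lambda}\delta,\qquad \varepsilon=\frac1{4B},\qquad H=\frac{16(n+4\Lambda)}{\varepsilon\delta},\qquad \kappa=\frac\delta{8H},\qquad \zeta=\frac{c\kappa}{nB},$$
$$\eta=\frac{c\kappa}{K(nB)^3},\qquad \alpha=\frac\eta K,\qquad h=\frac{\eta^2}K,\qquad T=\lceil H/h\rceil.$$
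Then $\kappa\le\varepsilon/4$ and $\kappa hT\le\delta/4$. All implicit constants in this appendix are absolute.

**Lemma 8 (Discretization).** *Suppose that $p(\theta)\in\mathcal S$, $W(\theta)\le B$, $\hat w\ge0$ and $\|\hat w-w(\theta)\|_1\le\zeta$. Then (2) produces a policy $\theta'$ with $p(\theta')\in\mathcal S$ and $W(\theta')\le2B$. Moreover,*
$$|\mathbb E\Phi(\theta')-\Phi(\theta)-h\mathcal L\Phi(\theta)|\le\kappa hM_\Phi,$$
*where $M_\Phi=\rho_X(\theta)$ for $\Phi=f\rho_X$, and $M_\Phi=1$ for $\Phi=V-4\log Z$.*

*Proof.* *Feasibility.* We have $|A_k|\le2B$ and $2\alpha B\le1$, so the voting weights are nonnegative. Hence $\theta'$ lies in the convex set
$$\mathcal N=\{(1-\eta)\theta+\eta\tilde\theta:\tilde\theta\text{ a policy}\},$$
which also contains $\theta$. On $\mathcal N$, each failure rate differs from its value at $\theta$ by at most $n\eta\le1/(2B)$. By Lemma 6(c), throughout $\mathcal N$ we have $p\in\mathcal S$ and $W\le2B$, and each $Z_U$ is within a factor $e$ of its value at $\theta$.

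*Derivative bounds.* Call $\xi=(\xi_i)$ a *direction* if each $\xi_i$ sums to zero and $\|\xi_i\|_1\le2$. By the product rule, an $r$-th derivative of an event's probability along directions is at most $(2n)^r$ in absolute value.

By (4) and Lemma 6(a), the partial derivative of $Z_U$ in $p_{j_1},\dots,p_{j_r}$ is at most $Z_Uw_{j_1}\cdots w_{j_r}$ in absolute value. The chain rule therefore bounds an $r$-th directional derivative of $Z_U$ by $O((nB)^r)Z_U$, for $r\le3$. The derivatives of $V$ are $O(n)$. The product and quotient rules now give, on $\mathcal N$,
$$|\nabla^r\Phi[\xi^1,\dots,\xi^r]|=O\bigl(M_\Phi(nB)^r\bigr),\qquad r=1,2,3. \tag{5}$$

*First order.* Write $e_y=(e_{y_i})_i$. The rollouts are independent and $e_y-\theta$ has mean zero, so
$$\mathbb E[\theta'-\theta]=h\,\mathbb E[R(y)(e_y-\theta)].$$
Let $R^*=-\sum_jw_j\ell_j$, so that $|R-R^*|\le\zeta$. By (1),
$$\mathbb E[R^*\mid y_i=a]-\mathbb ER^*=-\sum_jw_j\,\partial_{i,a}p_j=\partial_{i,a}\log Z.$$
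Also $\nabla\Phi[e_y-\theta]=\sum_i\partial_{i,y_i}\Phi$, and each summand has mean zero. The expected first-order term is thus $h\langle\Phi,\log Z\rangle+O(h\zeta M_\Phi nB)$.

*Second order.* Write $\theta'-\theta=\eta(\xi+2\alpha B\xi')$, where $\xi=\frac1K\sum_k(e_{y^k}-\theta)$ and $\xi'$ are directions. Distinct slots and distinct rollouts are independent. Therefore
$$\frac{\eta^2}2\,\mathbb E\nabla^2\Phi[\xi,\xi]=\frac h2\sum_i\mathbb E_{a\sim\theta_i}\partial^2_{i,a}\Phi.$$
By (5), the terms involving $\xi'$ and the third-order remainder total $O(M_\Phi\eta^3(nB)^3)$.

The whole error is $O\bigl(hM_\Phi(\zeta nB+K\eta(nB)^3)\bigr)=O(c\kappa hM_\Phi)$. Choose $c$ small enough. ∎

### C.3 The Whole Run

*Labels.* Order the outputs of each test arbitrarily. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\gamma^{-2}\log(N/\delta))$ rollouts estimate all output probabilities within $\gamma/3$, except with probability $\delta/4$. The labels are then correct, and we condition on this event.

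*Weights.* Suppose that $p(\theta)\in\mathcal S$ and $W(\theta)\le B$. By Hoeffding's inequality, $m=O(B^4\zeta^{-2}\log(NT/\delta))$ rollouts give
$$\|\hat p-p\|_\infty\le\zeta/(16B^2), \tag{6}$$
except with probability $\delta/(8T)$. Lemma 6(c) then gives $\hat p\in\mathcal S$, $W(\hat p)\le2B$, and
$$\|w(\hat p)-w(p)\|_1\le B(e^{\zeta/(4B)}-1)\le\zeta/2.$$
We may evaluate $w(\hat p)$ exactly, which needs no rollouts. For polynomial time, Lemma 9 evaluates it within $\ell_1$ error $\zeta/2$, except with probability $\delta/(8T)$. Call the round *inaccurate* if (6) or this evaluation fails.

*Stopping time.* Let $\sigma$ be the first $t$ at which $W(\theta^t)>B$, or $V(\theta^t)\le\varepsilon$, or $t=T$, or round $t$ is inaccurate. Whether $\sigma=t$ is determined before that round's $K$ programs are drawn. So Lemma 8 applies at every $t<\sigma$. In particular, $p(\theta^\sigma)\in\mathcal S$ and $W(\theta^\sigma)\le2B$. The probability of stopping only because of inaccuracy is at most $\delta/4$.

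*Safety.* Lemmas 7 and 8 give, for every $X$ and $t\le T$,
$$\mathbb E\rho_X(\theta^{t\wedge\sigma})\le(1+\kappa h)^t\rho_X(\theta^0)\le2\rho_X(\theta^0). \tag{7}$$
Summing over $X=\Gamma_j$ gives $\mathbb EW(\theta^\sigma)\le2\Lambda$. Hence $\Pr[W(\theta^\sigma)>B]\le\delta/4$.

*Progress.* By Lemma 6(b), the function $V-4\log Z$ is nonnegative and starts at most at $n+4\Lambda$. In each round before $\sigma$, its conditional mean falls by at least $h(\varepsilon/2-\kappa)\ge h\varepsilon/4$. Thus
$$\mathbb E\sigma\le\frac{4(n+4\Lambda)}{h\varepsilon}\le\frac{\delta T}4,$$
and $\Pr[\sigma=T]\le\delta/4$.

*Part (1).* Outside these four failure events, the algorithm returns $\theta^\sigma$ with $V\le\varepsilon$. Let $y^*$ take the likeliest value in every slot. Since $\max_a\theta_i(a)\ge\|\theta_i\|_2^2$, its probability is at least $1-V\ge1-\varepsilon$.

If $y^*$ failed test $j$, then $1-p_j\le1/(4B)$. But Lemma 6(b) gives $1-p_j\ge1/(2B)$. So $y^*$ is correct, and pass@1 is at least $1-\varepsilon\ge1-\delta$.

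*Part (2).* Let $\Phi=\pi_\theta(E)\rho_X$. Summing the errors of Lemma 8 and using (7) gives
$$\mathbb E\Phi(\theta^\sigma)\le\rho_X(\theta^0)\bigl(\pi_0(E)+2\kappa hT\bigr).$$
We have $\rho_X\ge1$ and $2\kappa hT\le\delta/2$. The four failure events add at most $\delta$, which gives the claim. ∎

## D Proofs of the Corollaries

*Proof of Corollary 2.* Make the two copies of each test adjacent, with the same other neighbors. For a set containing $m_j\in\{0,1,2\}$ copies of test $j$, the new polynomial equals $Z((m_jp_j)_j)$. By Lemma 6(a), the doubled suite is in its Shearer region, with condition number $2W(2p(\theta^0))$.

Consider the run with true labels. The two copies of test $j$ form a clique. So while $W\le B$, Lemma 6(b) gives $p_j\le\frac12-\frac1{2B}$. Under (6), the correct output then has a strict majority in the batch. Hence, outside the failure events of Appendix C.3, the run with majority labels is identical to the run with true labels. ∎

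*Proof of Corollary 3.* Label the tests as before, and put $\lambda=\delta^2/(N\Lambda)$. For each slot $i$, draw $\lceil(n/\lambda)\log(nN/\delta)\rceil$ pairs. Each pair is a base sample and a copy with slot $i$ redrawn. Put $i$ in $\hat S_j$ if $\ell_j$ differs on some such pair.

Then $\hat S_j\subseteq S_j$. Except with probability $\delta$, for all $j$ and $i\notin\hat S_j$, redrawing slot $i$ changes $\ell_j$ with probability at most $\lambda/n$.

Draw one program $z\sim\pi_0$. Define $\hat\ell_j(y)$ by running test $j$ on the program that equals $y$ on $\hat S_j$ and $z$ elsewhere. Let $E_j=\{\hat\ell_j\ne\ell_j\}$. Replacing slots one at a time gives $\mathbb E_z\pi_0(E_j)\le\lambda$. Except with probability $\delta$, therefore, $\pi_0(E_j)\le\delta/\Lambda$ for all $j$.

The tests $\hat\ell_j$ have known scopes $\hat S_j$, and their overlap graph is a subgraph of $G$. By Lemma 6(c) and (a), they lie in their Shearer region. Both their condition number and $\sum_j\hat\rho_{\Gamma_j}$ are at most $2\Lambda$.

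Run Algorithm 1 on these tests with confidence parameter $\delta/\Lambda$. The event $E_j$ is determined by $S_j$, so Theorem 1(2) applies with $X=\Gamma_j$ and gives
$$\sum_j\mathbb E\,\pi_{\rm out}(E_j)\le2\Lambda\cdot3\delta/\Lambda=6\delta.$$
A program that passes every $\hat\ell_j$ and avoids every $E_j$ is correct. The expected pass@1 is thus at least $1-11\delta$. Rescale $\delta$. ∎

## E Proof of Theorem 4

*Part (1).* Use Lemma 6(d) and the bound $\bigl(\frac{D-1}{D-2}\bigr)^{D+1}\le16$. The margin is at least $1-2p_D\ge19/27$.

*Part (2).* We plant a key in the standard extremal tree for Shearer's bound. Set $r_1=p$. While $(1-r_l)^{D-1}>p$, set $r_{l+1}=p/(1-r_l)^{D-1}<1$. Since $r(1-r)^{D-1}\le p_D$ on $[0,1]$, we have $r_{l+1}\ge(p/p_D)r_l$. The recursion therefore ends at some $L$ with $(1-r_L)^{D-1}\le p$.

Take the complete $(D-1)$-ary tree with leaves at height $1$ and root at height $L+1$. A non-root node at height $l$ has a bit that equals $1$ with base probability $r_l$. Its test fails exactly when its bit is $1$ and all its children's bits are $0$.

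Add $k$ uniform bits, the *key*. The root's test fails exactly when all its children's bits are $0$ and the key differs from a secret string. Each test outputs its failure indicator. All failure rates are at most $p$, and the overlap degree is at most $D$.

By induction from the leaves, the only correct program has all tree bits equal to $0$ and the secret key. Choose the secret uniformly. Until the secret is tried, the outputs do not depend on it. An algorithm making $Q$ executions thus succeeds with probability at most $(Q+1)2^{-k}$. Finally, $k=n-O_{p,D}(1)$. ∎

## F Proof of Theorem 5

The drift in (3) is Lipschitz, and the noise is diagonal and $\frac12$-Hölder. By the Yamada–Watanabe theorem, (3) has a pathwise unique solution. In particular, a coordinate that reaches $1$ stays there, and disjoint instances evolve independently.

**Construction.** Assume $p<1/2$. Choose powers of two $k\ge2/b$ and $d\ge2Mk$, and choose $L$ with $k^{-L}\le p$. Take a complete $d$-ary tree of depth $L$. Every non-root node $v$ has a bit $x_v$, equal to $1$ with base probability $p$. The tests are as follows.

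- A leaf $v$ has a coin of bias $k^{-L}$. Its test fails if the coin shows heads and $x_v=0$.
- An internal node $v$ at depth $l\ge1$ has a coin of bias $k^{-l}$ and selects a uniform child $v'$. Its test fails if the coin shows heads, $x_v=0$ and $x_{v'}=1$.
- The root rolls a $k$-sided die and selects a uniform child $v'$. It has $k$ tests. The $j$-th fails if the die shows $j$ and $x_{v'}=1$.

All random choices are built from fair bits. Each fair bit is the parity of three *auxiliary* slots of its own, each with base probability $1/2$. The overlap degree is at most $D=d+k$, and all base failure rates are at most $p$.

Define
$$F=\prod_{v\text{ child of the root}}\theta_v,\qquad Q=\sum_v(1-\theta_v),\qquad \Xi=\sum_{i\text{ auxiliary}}(\theta_i-\tfrac12)^2.$$
Some root test fails whenever all children of the root have bit $1$. Hence pass@1 is at most $1-F$. We prove that
$$\Pr[F(t)\ge c_0\text{ for all }t]\ge c_0 \tag{8}$$
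for some $c_0>0$. Here and below, constants depend only on $b,M,p$. Given (8), a union of $J$ disjoint copies has $\mathbb E\sup_t\text{pass@1}\le(1-c_0^2)^J$, which proves the theorem.

**Drift bounds.** Let $\bar\theta_v$ be the mean of $\theta$ over the children of $v$, with $\bar\theta_v=1$ at leaves. If $\Xi=0$, all failure rates are at most $1/k\le b/2$, so all weights lie in $[1,M]$. At depth $l$,
$$g_v\ge k^{-l}\bar\theta_v-Mk^{-(l-1)}/d\ge k^{-l}(\bar\theta_v-\tfrac12).$$
The $p_j$ and their derivatives are uniformly continuous. So there are $r,\beta,C>0$ such that, whenever $\Xi\le r$, all failure rates are at most $b$ and
$$|g_i|\le C\ \text{ for all }i,\qquad g_v\ge2\beta\ \text{ if }\bar\theta_v\ge\tfrac34. \tag{9}$$
For an auxiliary slot with partners $i',i''$, each $\partial p_j/\partial\theta_i$ contains the factor $(1-2\theta_{i'})(1-2\theta_{i''})=O(\Xi)$. Hence, while $\Xi\le r$, the drift of $\Xi$ is $O(\Xi^{3/2}+s)$.

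**Small noise.** Let $s>0$ be small, and put $t_1=s^{-1/8}$. Stopped on reaching $\sqrt s$, the process $\Xi$ has mean $O(s^{3/4}t_1)$ at time $t_1$. So $\Xi<\sqrt s\le r$ on $[0,t_1]$, except with probability $O(s^{1/8})$. From now on, stop all processes when $\Xi$ reaches $r$.

By Itô's formula,
$$\operatorname{logit}\theta_v(t)=\operatorname{logit}p+\int_0^tg_v+\mathrm{err}_v(t).$$
Suppose that all errors stay in $[-1,1]$. By (9), the integral loses at most $C$ per unit time. It gains at least $2\beta$ per unit time once the children of $v$ stay above $3/4$. Induction from the leaves gives a constant time $t_0$ with $Q(t_0)\le1/32$.

Until $t_0$ all logits are then bounded by a constant, so $F$ is bounded below. While the logits are bounded, the errors have drift $O(s)$ and quadratic variation rate $O(s)$. By Doob's inequality, they leave $[-1,1]$ before $t_0$ with probability $O(s)$.

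After $t_0$, and while $0<Q<1/4$, every $\theta_v$ exceeds $3/4$. Then $Q$ has drift at most $-\beta Q$ and quadratic variation rate at least $\frac34sQ$. As a supermartingale, it reaches $1/4$ with probability at most $1/8$.

To bound its exit time, let $\psi(x)=\int_0^{x/s}\log(1+1/u)\,du$. Then $\psi'(x)\ge1/(x+s)$ and $\psi''(x)=-1/(x(x+s))$. The drift of $\psi(Q)$ is therefore at most
$$-\frac{\beta Q+\frac38s}{Q+s}\le-\min\{\beta,\tfrac38\}.$$
Apply Itô's formula up to the exit from $(x_0,1/4)$, and let $x_0\to0$. The expected stopped exit time from $(0,1/4)$ is $O(\psi(1/4))=O(\log(1/s))=o(t_1)$.

So there is $s_0>0$ such that, for $0<s\le s_0$, the following holds with probability at least $1/2$. The value $F$ stays bounded below until $Q$ hits $0$, and $F=1$ from then on. This gives (8).

If $s=0$, then $\Xi\equiv0$ by Gronwall's inequality, and the errors vanish. After $t_0$ the value $Q$ decreases, so (8) holds again.

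**Large noise.** For $s\ge s_0$, rescale time so that the noise level is $1$ and $g$ becomes $g/s$. Let $P_0$ be the law with zero drift. Under $P_0$ the coordinates are independent neutral Wright–Fisher diffusions, which are martingales absorbed in finite time.

Let $\mathcal E$ be the event that $\Xi<r$ on $[0,t_*]$ and that every child of the root reaches $1$ by time $t_*$ without falling below $p/2$. For a suitable constant $t_*$ we have $P_0(\mathcal E)>0$.

Until $\Xi$ reaches $r$, each coordinate of the Girsanov integrand is at most $C/s_0$ in absolute value. Girsanov's theorem and Cauchy–Schwarz give $\Pr[\mathcal E]\ge P_0(\mathcal E)^2e^{-O(1)}$. On $\mathcal E$ we have $F\ge(p/2)^d$ forever. This proves (8). ∎

## G Evaluating the Weights

This auxiliary lemma is needed only for the running time, and we claim no novelty for it. It uses the expansion of Cartier & Foata (1969) and Viennot (1986), together with sample reuse as in Arenas et al. (2021) and Meel & de Colnet (2024).

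**Lemma 9.** *Let $q\in\mathcal S$ with $W(q)\le B'$, and let $\epsilon,\delta'\in(0,1)$. All $w_j(q)$ can be computed within relative error $\epsilon$, with probability at least $1-\delta'$, in $\mathrm{poly}(B',1/\epsilon,\log(1/\delta'))$ arithmetic operations.*

*Proof.* *Expansion.* Consider binary trees with labels in $[N]$. The *spine* of a tree is its root, the root's left child, and so on. A tree is *reduced* if the following hold at every node, where $u$ is the node's label:

- the left subtree has no label in $\Gamma_u$;
- the left child, if any, has a label larger than $u$;
- the spine of the right subtree has all its labels in $\Gamma_u$.

Deleting subtrees preserves these conditions. Let $q^\tau$ be the product of $q_u$ over the nodes of $\tau$. Let $f(U,X)$ be the sum of $q^\tau$ over reduced trees, including the empty tree, with labels in $U$ and spine labels in $X$. Splitting at the root gives
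$$f(U,X)=1+\sum_{u\in U\cap X}q_u\,f(U\setminus\Gamma_u,X_{>u})\,f(U,\Gamma_u).$$
Telescoping (4) gives
$$Z_{U\setminus X}-Z_U=\sum_{u\in U\cap X}q_uZ_{U\setminus(\Gamma_u\cup X_{>u})}.$$
So the ratios $Z_{U\setminus X}/Z_U$ obey the same recursion, and the two agree as formal power series. Induction on depth bounds the partial sums by these positive ratios. The series therefore converge to them on $\mathcal S$.

Thus $w_j=\sum_{\tau\in\mathcal T_j}q^\tau$, where $\mathcal T_j$ is the set of reduced trees with spine in $\Gamma_j$. Apply Lemma 6(c) to $(1+\frac1{2B'})q$. It shows that trees with more than $L=O(B'\log(2B'/\epsilon))$ nodes contribute at most $\epsilon/2$. Discard them, along with trees of weight zero.

*Estimator.* An *item* is a triple $(j,a,\tau)$ with $\tau\in\mathcal T_j$, whose nodes occupy positions $a+1,\dots,a+|\tau|\le L$ in in-order. If $\tau$ has root $u$ and subtrees $\tau_1,\tau_2$, its child items are $(j,a,\tau_1)$ and $(u,a+|\tau_1|+1,\tau_2)$.

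Put $\lambda=\epsilon^2/(32L)$. Empty items have value $Y=1$. For any other item, form $x=q_uY(\text{left})Y(\text{right})$. Set $Y=x$ if $x\ge\lambda$. Otherwise set $Y=\lambda\cdot\mathrm{Bernoulli}(x/\lambda)$, with a fresh coin. The estimate of $w_j$ is $\sum_\tau Y(j,0,\tau)$.

Items on disjoint positions are independent, so $\mathbb EY=q^\tau$. For each $(j,a)$, the expected number of nonzero items is at most $w_j/\lambda$. We generate them in order of size by combining pairs of nonzero items, in expected polynomial time.

*Variance.* Let $\mu(\iota)=\mathbb EY(\iota)^2/(q^\iota)^2$. Rounding gives $\mu(\iota)\le\mu(\text{left})\mu(\text{right})+\lambda/q^\iota$. Hence
$$\mu(\iota)\le\sum_A\prod_{\iota'\in A}\frac{\lambda}{q^{\iota'}},$$
where $A$ ranges over antichains of nonempty items at or below $\iota$.

For two trees $\tau,\tau'$, condition on the coins of their common items. The remaining coins are independent, so $\mathbb E[Y(j,0,\tau)Y(j,0,\tau')]=q^\tau q^{\tau'}\prod_\iota\mu(\iota)$, with the product over the maximal common items. The variance of the estimate is therefore at most
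$$\sum_\tau q^\tau\sum_{\emptyset\ne A\text{ in }\tau}\lambda^{|A|}\sum_{\tau'\text{ containing }A}\frac{q^{\tau'}}{\prod_{\iota\in A}q^\iota}.$$
Deleting the items of $A$ maps these trees $\tau'$ into $\mathcal T_j$. The map is injective, because the positions in $A$ determine where to reattach each subtree. So the inner sum is at most $w_j$, and the variance is at most
$$w_j^2\bigl((1+\lambda)^L-1\bigr)\le\epsilon^2w_j^2/16.$$
Since $w_j\ge1$, Chebyshev's inequality gives relative error $\epsilon$ with probability at least $3/4$. Cut off overlong runs, and take medians of $O(\log(N/\delta'))$ repetitions. ∎
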